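# Compressed modes on the Stiefel manifold: a linear-time global approximation scheme and an uncomputable optimal value

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the global minimum of $\operatorname{tr}(X^THX)+\mu\|X\|_1$ over $n\times r$ matrices with orthonormal columns. For every $\epsilon>0$, we give a method that solves this problem to within $\epsilon r$ in $O(n)$ operations, for all bounded finite-range lattice operators $H$ and all $r$. We then show that the parameters of the method cannot be computed from the accuracy and the bounds on the data. For the Schrödinger operator $-\Delta+V$ on $\mathbb Z^3$ with a periodic rational potential, no algorithm approximates the optimal value per cell to a prescribed accuracy. Consequently, no computable hierarchy of relaxations converges to this value on all instances, and no computable function bounds the localization length of nearly optimal modes. The proof encodes finite permutation actions in sparse orthonormal modes and applies the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

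## 1 Introduction

Many models in physics and data analysis ask for vectors that are both orthonormal and sparse. They lead to the nonsmooth manifold optimization problem

$$
\left\{\begin{aligned}\min_X\ & F_{H,\mu}(X):=\operatorname{tr}(X^THX)+\mu\|X\|_1\\ \text{s.t. }& X\in \mathrm{St}(n,r):=\{X\in\mathbb R^{n\times r}:X^TX=I_r\},\end{aligned}\right. \tag{1.1}
$$

where $H$ is symmetric, $\mu>0$ and $\|X\|_1=\sum_{i,j}|X_{ij}|$. The columns of $X$ are called modes. We write $F$ for the objective when the data are clear, and $F^*$ for its minimum.

**Example 1.1** (Compressed modes [2])**.** Here $H$ is a discretized Schrödinger operator. The penalty is meant to localize the modes, so that large systems can be treated at a cost linear in their size.

**Example 1.2** (Sparse PCA)**.** Here $-H$ is a covariance matrix.

Deng and Peng [1] tested their manifold inexact augmented Lagrangian method (MIALM) on these two examples. They proved that its cluster points are KKT points. They also proved that its cluster points are global minimizers if every subproblem is solved globally up to a vanishing tolerance. That subproblem is nonconvex and as large as (1.1). Two questions therefore remain. Can global optimality be reached in large systems? Can the optimal value of a large system be predicted from small ones?

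This paper answers the first question positively and the second negatively.

- For lattice operators and fixed $\epsilon$, a feasible point with $F\le F^*+\epsilon r$ can be found in linear time (Theorem 5.1). Started there, with a descent safeguard, the MIALM reaches KKT points of the same quality using only local subproblem solves.
- For periodic potentials on $\mathbb Z^3$, the optimal value per cell converges as the system grows, but no algorithm approximates the limit (Theorem 6.1).

In a lattice model with a local energy, a cube of side $M$ determines the energy density up to $O(1/M)$. Problem (1.1) behaves differently because the penalty does not see how far apart the entries of a mode are. Modes can link distant cells into a network, and orthogonality can force prescribed cycles in that network.

Section 2 reviews earlier work, and Section 3 collects the tools. The method is presented in Section 4 and analyzed in Section 5. Section 6 proves uncomputability, and Section 7 concludes.

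## 2 Related works

Algorithms for (1.1) have mainly been analyzed in terms of stationarity. Chen et al. [3] proposed a manifold proximal gradient method. Deng et al. [4] obtained an $O(\epsilon^{-3})$ bound for an adaptive Riemannian ADMM. Si, Deng and Huang [5] obtained $O(\epsilon^{-2})$ under an assumption that excludes the entrywise $\ell_1$ norm for $r\ge2$. These results do not bound $F-F^*$.

For global minimizers, Barekat [6] proved consistency as the penalty vanishes, with the domain and the number of modes fixed. We know of no earlier approximation scheme or uncomputability result for (1.1) with a growing number of modes.

Our method uses the shifting technique of Hochbaum and Maass [7], and a configuration program as in bin packing [8]. The compactness argument in Lemma 5.1 is in the spirit of Alon's observation that bounded-degree graphs have bounded-size approximations; see [9].

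Cubitt, Pérez-García and Wolf [10] proved undecidability results for quantum spin lattices. In such models the energy density can still be approximated to any accuracy. Our source of undecidability is the work of Bowen, Chapman, Lubotzky and Vidick [11, 12], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [13]. We use their theorem as a black box; the new part is the reduction to (1.1). It draws on the concentration proof of restricted isometry [14] and on Colin de Verdière's idea of simulating a matrix by weakly coupled wells [15].

## 3 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

### 3.1 The optimal value per cell

Let $-\Delta$ be the operator on $\mathbb Z^3$ with diagonal entries $6$ and nearest-neighbor entries $-1$. Let $V:\mathbb Z^3\to\mathbb Q$ have period $P$ in each coordinate, so that a cell has $P^3$ sites. Let $H_M$ be the principal submatrix of $-\Delta+V$ on a cube of $M^3$ cells, and let $E_M(r)$ be the minimum of (1.1) for $H_M$. For an integer $1\le r_0\le P^3$, set

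$$
e(V,r_0,\mu):=\lim_{M\to\infty}\frac{E_M(r_0M^3)}{M^3}=\inf_M\frac{E_M(r_0M^3)}{M^3}. \tag{3.1}
$$

To see that the limit exists and equals the infimum, fill a large cube with translates of a minimizer for a smaller cube, and use one-cell solutions in the remaining cells. Periodic boundary conditions give the same limit, since they change only $O(M^2)$ entries of $H_M$.

### 3.2 Subgroup tests

Let $S$ be a nonempty finite set, and let $\iota$ be the identity of the free group on $S$. A *test* consists of a ball $W$ of radius at least one about $\iota$ and a family $\mathcal D$ of subsets of $W$. In a right action of the free group, a point $s$ *passes* if
$$\{w\in W:s\cdot w=s\}\in\mathcal D.$$

**Theorem 3.1** ([11, 12])**.** *From a Turing machine $\mathfrak M$ one can compute a test $(S,W,\mathcal D)$ and a rational $\gamma>0$ with the following properties.*

1. *If $\mathfrak M$ halts, there is an action on a nonempty finite set in which every point passes.*
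2. *Otherwise, in every such action at least a fraction $\gamma$ of the points fail.*

In [12], $\mathfrak M$ is converted to a tailored game. In [11], the game is converted to a subgroup test, with perfect completeness and an explicit loss in soundness. Their test checks one of finitely many conditions on the stabilizer, chosen at random. Imposing all these conditions at once, and enlarging the set of words to a ball, gives the form above.

### 3.3 Orthogonal matrices with a restricted isometry property

**Lemma 3.1.** *Given integers $m,q,D\ge2$, one can compute $k$ and rational orthogonal matrices $O_1,\dots,O_m$ of order $p=qk$ with the following property. Split the rows of $O_c$ into $q$ groups $O_{c,i}\in\mathbb Q^{k\times p}$. For all $c,c',i,i'$ and all $B\in D^{-1}\mathbb Z^{p\times p}$ with $\|B\|\le D$,*

$$
\|O_{c,i}BO_{c',i'}^T\|_F\ge\frac{\|B^\circ\|_F}{4q},\qquad
B^\circ:=\begin{cases}B-\frac{\operatorname{tr}B}{p}I,&c=c',\ i\ne i',\\ B,&\text{otherwise.}\end{cases} \tag{3.2}
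$$

*Proof.* If $c=c'$ and $i\ne i'$, both sides are unchanged when a multiple of $I$ is added to $B$. In this case subtract $\beta I$, where $\beta\in D^{-1}\mathbb Z$ is nearest to $\operatorname{tr}B/p$. In all cases it then suffices to treat matrices with $\|B\|\le2D$, with $j\ge1$ nonzero entries, and with $\|B^\circ\|_F^2\ge j/(4D^2)$. There are at most $(4D^2p^2)^j$ such matrices.

Take independent Haar matrices $O_c\in SO(p)$, and let $f$ be the left side of (3.2). If $c\ne c'$, then $\mathbb Ef^2=\|B\|_F^2/q^2$.

If $c=c'$, write $B=tI+B_0$ with $\operatorname{tr}B_0=0$. For distinct rows $u,v$ of $O_c$,
$$
\mathbb E(u^TBu)^2\ge t^2,\qquad
\mathbb E(u^TBv)^2=\frac{\mathbb E\|B_0^Tu\|^2-\mathbb E(u^TB_0u)^2}{p-1}\ge\frac{\|B_0\|_F^2}{(p-1)(p+2)}.
$$
Here we used $\mathbb E(u^TB_0u)^2\le2\|B_0\|_F^2/(p(p+2))$. Summing over entries shows that $\mathbb Ef^2\ge\|B^\circ\|_F^2/(2q^2)$ in every case, once $k$ is large.

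The function $f$ is $4D$-Lipschitz in the product Frobenius metric. Concentration on products of $SO(p)$ [16, Chapter 5] gives
$$\mathbb P(|f-\mathbb Ef|\ge x)\le2\exp(-c_0px^2/D^2)$$
with an absolute constant $c_0>0$. Hence $\operatorname{Var}f=O(D^2/p)$, and $\mathbb Ef\ge\|B^\circ\|_F/(2q)$ for large $k$. The strict form of (3.2) therefore fails with probability at most $2\exp(-c_1pj)$, where $c_1=c_1(q,D)>0$. For large $k$,
$$2m^2q^2\sum_{j\ge1}\big(4D^2p^2\exp(-c_1p)\big)^j<1.$$

Thus these finitely many strict inequalities hold on a nonempty open subset of $SO(p)^m$. Rational points are dense in $SO(p)$, so exhaustive search finds suitable matrices. ∎

## 4 The proposed method

### 4.1 Problem reformulation

Fix positive integers $d,R,b$ and a rational $\mu>0$.

**Assumption 4.1.** The rows of $H$ are indexed by the $n$ sites of a grid $\prod_{i=1}^d\mathbb Z/n_i\mathbb Z$. Moreover $|H_{uv}|\le b$, and $H_{uv}=0$ unless $u,v$ have cyclic distance at most $R$ in each coordinate.

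This covers Dirichlet and periodic boundary conditions. The potential need not be periodic.

Fix an integer $\ell\ge1$. Cut each cycle into arcs of length $\ell$, merging the remainder into the last arc. A cycle shorter than $\ell$ is a single arc. Products of arcs are called *tiles*, and each has at most $s_0=(2\ell)^d$ sites.

For $t=0,\dots,\ell-1$, shift the tiling by $(t,\dots,t)$ and construct a matrix $H^t$ as follows.

1. For each pair $\{u,v\}$ lying in different tiles, replace $H_{uv}$ and $H_{vu}$ by zero, and add $|H_{uv}|$ to the diagonal entries at $u$ and $v$.
2. Round the entries of each block symmetrically to multiples of $1/(\ell s_0)$, and add $I/\ell$.

Each step adds a positive semidefinite matrix, and the second adds at most $2I/\ell$. An interacting pair is separated for at most $dR$ values of $t$. Hence

$$
H^t\succeq H,\qquad \frac1\ell\sum_tH^t\preceq H+\frac{C_0}{\ell}I,\qquad C_0:=2dRb(2R+1)^d+2. \tag{4.1}
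$$

The blocks of $H^t$ belong to a finite list of *kinds* $B_1,\dots,B_T$, which depends only on $d,R,b,\ell$. For $\nu\in\mathbb Z_{\ge0}^T$, let $\Phi(\nu,r)$ be the minimum of (1.1) for the direct sum of $\nu_i$ copies of each $B_i$.

### 4.2 The batch method

A *$K$-batch* is a feasible pair $\beta=(\nu_\beta,r_\beta)$ with at most $K$ tiles and $r_\beta\ge1$.

**Algorithm 1** (parameters $\ell,K$)**.**

1. For every $K$-batch, find by exhaustive search a rational feasible matrix $X_\beta$ with objective value $c_\beta\le\Phi(\nu_\beta,r_\beta)+r_\beta/\ell$.
2. For each $t$, let $\nu^t$ count the blocks of each kind in $H^t$, and solve
$$
\min\Big\{\sum_\beta c_\beta x_\beta:\ \sum_\beta x_\beta\nu_\beta\le\nu^t,\ \sum_\beta x_\beta r_\beta=r,\ x_\beta\in\mathbb Z_{\ge0}\Big\}. \tag{4.2}
$$
3. Take the $t$ with the smallest value $v$. Place $x_\beta$ copies of each $X_\beta$ on disjoint sets of tiles of the required kinds. Return the resulting sparse matrix $X$ and the value $v$.

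**Remark 4.1.** Program (4.2) is feasible, because single tiles are batches. The tiles of one batch may be far apart.

## 5 Convergence analysis

**Lemma 5.1.** *For every finite list of kinds and every $\epsilon>0$, there is a $K$ with the following property. Every feasible $(\nu,r)$ admits $K$-batches $(\nu_j,r_j)$ such that*
$$\sum_j\nu_j\le\nu,\qquad \sum_jr_j=r,\qquad \sum_j\Phi(\nu_j,r_j)\le\Phi(\nu,r)+\epsilon r.$$

*Proof.* Let $\kappa=\max_i\|B_i\|$. A coordinate vector costs at most $\kappa+\mu$, so $-\kappa\le\Phi(\nu,r)/r\le\kappa+\mu$.

Suppose that each $K$ has a counterexample $(\nu^K,r^K)$, with $n^K$ sites. Pass to a subsequence along which
$$\Phi(\nu^K,r^K)/r^K\to\varphi,\qquad \nu_i^K/r^K\to x_i\in[0,\infty],\qquad n^K/r^K\to x\in[1,\infty].$$
We may also assume that $r^K$ is constant or tends to infinity.

*Case 1: $r^K$ is constant.* We may assume that each coordinate of $\nu^K$ is nondecreasing. One sufficiently late term then serves as a single batch for all large $K$, a contradiction.

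*Case 2: $r^K\to\infty$ and $x=1$.* Every feasible $X$ has $\|X\|_1\ge r^K$. Its quadratic term is within $\kappa(n^K-r^K)$ of the trace of the whole matrix. Thus coordinate vectors are optimal up to $o(r^K)$. They can be grouped into single-tile batches, a contradiction.

*Case 3: $r^K\to\infty$ and $x>1$.* Some $x_i$ is positive, say $x_1$. In the term with index $K_0$, replace every tile whose kind has $x_i=0$ by $s_0$ tiles of kind $1$. Call the result $(\nu',r')$, with $r'=r^{K_0}$ and $n'$ sites.

Move the affected rows of a minimizer to the new tiles, and pad with zero rows. This preserves feasibility and the $\ell_1$ norm. It changes the objective by at most $2\kappa$ per moved row, hence by $o(r')$ as $K_0\to\infty$. For any $\theta\in(0,1)$, we can therefore fix $K_0$ so that
$$
\Phi(\nu',r')\le(\varphi+\theta)r',\qquad (1-\theta)\frac{n'-r'}{r'}<x-1,\qquad (1-\theta)\frac{\nu_i'}{r'}<x_i\ \text{ whenever }x_i>0.
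$$

For large $K$, take $j=\lfloor(1-\theta)r^K/r'\rfloor$ copies of this batch. They fit into $\nu^K$. The unused tiles contain $n^K-jn'\ge r^K-jr'$ sites, where we place the remaining modes as coordinate vectors. The total cost is at most $(\varphi+O(\theta))r^K$. For small $\theta$ this is a contradiction. ∎

**Theorem 5.1.** *For every $\epsilon>0$ there are $\ell$ and $K$, depending only on $d,R,b,\mu,\epsilon$, with the following property. For every $H$ satisfying Assumption 4.1 and every $1\le r\le n$, Algorithm 1 uses $O(n)$ arithmetic operations and returns $X\in\mathrm{St}(n,r)$ with*
$$F(X)\le v\le F^*+\epsilon r. \tag{5.1}$$
*Each column of $X$ has at most $K(2\ell)^d$ nonzero entries.*

*Proof.* Different batches use disjoint rows, so $X$ is feasible and has the stated sparsity. Since $H^t\succeq H$, we have $F(X)\le v$.

Applying (4.1) to a minimizer gives a $t$ with $\Phi(\nu^t,r)\le F^*+C_0r/\ell$. Take $\ell\ge2(C_0+1)/\epsilon$, and take $K$ from Lemma 5.1 with accuracy $\epsilon/2$. This proves (5.1).

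Step 1 does not depend on $n$. Program (4.2) has a fixed number of variables, so Lenstra's algorithm [17] solves it in time polynomial in $\log n$. Classifying the tiles and writing $X$ take $O(n)$ operations. ∎

**Remark 5.1.** One need not know $K$ to get asymptotic optimality. Run Algorithm 1 on all pairs $(\ell,K)$ in a fixed order, stop after $n\log n$ operations, and keep the output with the smallest $v$. Any fixed pair is completed once $n$ is large. This single explicit algorithm satisfies $(F(X)-F^*)/r\to0$ as $n\to\infty$, uniformly in $H$ and $r$.

The MIALM keeps bounded multipliers $\bar Z^k$ and approximately minimizes over $\mathrm{St}(n,r)$ the smooth function
$$\psi_k(X)=\min_Y\Big\{\operatorname{tr}(X^THX)+\mu\|Y\|_1-\langle\bar Z^k,X-Y\rangle+\tfrac{\rho_k}2\|X-Y\|_F^2\Big\}.$$

**Corollary 5.1.** *Let $X^0$ be the output in Theorem 5.1. Suppose the MIALM iterates satisfy $\|\operatorname{grad}\psi_k(X^{k+1})\|_F\to0$ and $\psi_k(X^{k+1})\le F(X^0)$. Then every cluster point is a KKT point with $F\le F^*+\epsilon r$.*

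*Proof.* By [1, Theorem 5.1 and Lemma 5.1], every cluster point $(X,Y)$ is a KKT point, so $X=Y$. Drop the nonnegative quadratic penalty in $\psi_k(X^{k+1})\le F(X^0)$ and pass to the limit. ∎

The second condition is a safeguard of the kind used by Lu and Zhang [18]. A local descent method can always meet it, because $\psi_k(X^0)\le F(X^0)$.

## 6 Uncomputability of the optimal value

**Theorem 6.1.** *No algorithm, given a periodic potential $V:\mathbb Z^3\to\mathbb Q$, an integer $r_0$, and rationals $\mu,\epsilon>0$, always returns a number within $\epsilon$ of $e(V,r_0,\mu)$.*

*The same holds for $\inf_N N^{-1}\min\{F_{I_N\otimes H_0,\mu}(X):X\in\mathrm{St}(n_0N,r_0N)\}$, where the input $H_0$ is a rational negative semidefinite matrix of order $n_0$.*

The second statement concerns sparse PCA with $N$ independent, identical groups of variables. We first encode a test in block diagonal matrices, and then realize these matrices by potentials.

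### 6.1 The blocks

Fix a test and put $m=|W|$. The ball $W$ is a subtree of the Cayley tree. Its $m-1$ edges form the set
$$\mathcal E=\{(w,a):a\in S,\ w\in W,\ wa\in W\}.$$
Put $q=3m-2$. Define rational $q\times q$ matrices $M_w$ by the following identity in scalar variables $\theta_w$:

$$
\sum_{w\in W}\theta_wM_w=\bigoplus_{w\in W}(\theta_w)\ \oplus\bigoplus_{(w,a)\in\mathcal E}\frac15\begin{pmatrix}3\theta_w&4\theta_{wa}\\4\theta_\iota&-3\theta_a\end{pmatrix}. \tag{6.1}
$$

The first $m$ of the $q$ indices are labeled by $W$.

For $N\times N$ matrices $\Theta_w$ with $\Theta_\iota=I$, put $U(\Theta)=\sum_w\Theta_w\otimes M_w$. The off-diagonal block of $U(\Theta)U(\Theta)^T$ belonging to the edge $(w,a)$ is

$$\tfrac{12}{25}\big(\Theta_w-\Theta_{wa}\Theta_a^T\big). \tag{6.2}$$

Thus orthogonality of $U(\Theta)$ expresses the multiplication rule of an action.

Let $h$ be a large perfect square. Apply Lemma 3.1 with $D=2h^{18}$ to obtain $k$, $p=qk$ and $O_1,\dots,O_m$. Set
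$$\mu=\frac1{hp},\qquad L=h^4p^2,\qquad\text{so that }\mu\sqrt L=h.$$

A *type* is a map $\tau:W\to\{1,\dots,m\}$ such that $\{w:\tau(w)=\tau(\iota)\}\in\mathcal D$. A block has coordinates $x=(y,z)$, where $y\in\mathbb R^p$ and $z=(z_{w,l})_{w\in W,\,1\le l\le L}$ with $z_{w,l}\in\mathbb R^p$. Put $a_w=\mu\sum_lz_{w,l}$. Define the rational positive semidefinite matrix $H_\tau$ by
$$
x^TH_\tau x=h^3\Big\|y-\sum_w(M_w\otimes I_k)O_{\tau(w)}a_w\Big\|^2+h\|z\|^2+h\sum_{w:\,\tau(w)=\tau(\iota)}\|a_w-a_\iota\|^2.
$$

Now let $H=\bigoplus_{s=1}^NH_{\tau_s}$, and let $X$ have $pN$ columns. Write $Y$, $Z$ and $Z_{w,l}$ for its submatrices formed by the $y$-, $z$- and $z_{w,l}$-rows. Put
$$
A_w=\mu\sum_lZ_{w,l},\qquad \mathbf O_w=\bigoplus_sO_{\tau_s(w)},\qquad \mathcal L(A)=\sum_w(I_N\otimes M_w\otimes I_k)\mathbf O_wA_w.
$$
The matrices $Y$ and $A_w$ are square. Write $A[s]$ for the $s$-th block row of such a matrix, and $A[s,s']$ for its $p\times p$ blocks. Then

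$$
F(X)=h^3\|Y-\mathcal L(A)\|_F^2+h\|Z\|_F^2+h\sum_{s,w:\,\tau_s(w)=\tau_s(\iota)}\|A_w[s]-A_\iota[s]\|_F^2+\mu\|Y\|_1+\mu\|Z\|_1. \tag{6.3}
$$

Call $(\Theta_w)$ *compatible* if $(\Theta_w)_{ss'}\ne0$ implies $\tau_s(w)=\tau_{s'}(\iota)$. In that case $\mathbf O_w(\Theta_w\otimes I_p)=(\Theta_w\otimes I_p)\mathbf O_\iota$, and hence

$$\mathcal L\big((\Theta_w\otimes I_p)_w\big)=(U(\Theta)\otimes I_k)\mathbf O_\iota. \tag{6.4}$$

### 6.2 From actions to modes and back

**Lemma 6.1.** *Suppose every point of an action on $\{1,\dots,N\}$ passes. Then there are types $\tau_1,\dots,\tau_N$ and a matrix $X$ with $pN$ orthonormal columns such that*
$$F(X)\le\Big(m+\frac{m+1}h\Big)pN.$$

*Proof.* Join $s$ to $s\cdot w$ whenever $w\in W$ and the two points differ. This graph has maximum degree at most $m-1$, so it has a proper coloring $\chi$ with $m$ colors. Set $\tau_s(w)=\chi(s\cdot w)$. Then $\tau_s(w)=\tau_s(\iota)$ exactly when $s\cdot w=s$, so $\tau_s$ is a type.

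Let $\Theta_w$ be the permutation matrix with ones at the positions $(s,s\cdot w)$. This family is compatible, and $U(\Theta)$ is orthogonal. Take
$$Z_{w,l}=\frac{\Theta_w\otimes I_p}{\mu L},\qquad Y=(U(\Theta)\otimes I_k)\mathbf O_\iota.$$

The first and third terms of (6.3) vanish. The second equals $mpN/h$, and the last equals $mpN$. Each row of $Y$ is a unit vector with at most $2p$ nonzero entries, so $\mu\|Y\|_1\le pN/h$.

Finally, $X^TX=(1+m/h^2)I$. Rescaling makes the columns orthonormal and does not increase $F$. ∎

From now on, $C$ denotes constants that depend only on $m$ and can be computed from it.

**Lemma 6.2.** *Let $\tau_1,\dots,\tau_N$ be types. Suppose $X$ has $pN$ columns and*
$$\|X\|\le1,\qquad \|X\|_F^2\ge(1-1/h)pN,\qquad F(X)\le(m+h^{-1/2})pN.$$
*Then there is an action on $\{1,\dots,N\}$ in which at most $Ch^{-1/2}N$ points fail.*

*Proof.* For any matrix $B$, write $|B|=\|B\|_F/\sqrt{pN}$. All terms of (6.3) are nonnegative. Together with $\|Z\|\le1$, this gives

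$$
\|A_w\|\le h,\qquad \sum_w\|A_w\|_1\le(m+h^{-1/2})pN,\qquad |Y-\mathcal L(A)|\le Ch^{-3/2}. \tag{6.5}
$$

It also gives $|Z|^2\le C/h$, so $|Y|^2\ge1-C/h$. Since $Y$ is a square contraction,

$$|YY^T-I|^2\le\frac{\operatorname{tr}(I-YY^T)}{pN}\le\frac Ch. \tag{6.6}$$

*Step 1: each $A_w$ is nearly orthogonal.* Put $\Gamma_w=\bigoplus_sO_{\tau_s(w),w}$, which has orthonormal rows. By (6.1), the rows of $\mathcal L(A)$ labeled $w$ form the matrix $\Gamma_wA_w$. Hence (6.5) and (6.6) give

$$|\Gamma_w(A_wA_w^T-I)\Gamma_w^T|\le Ch^{-1/2}. \tag{6.7}$$

For a positive integer $j$, obtain $A^{(j)}$ from $A_w$ in two stages. First set to zero all rows and columns of $\ell_1$ norm greater than $j$. Then round the remaining entries toward zero to multiples of $1/j$. The Schur test gives $\|A^{(j)}\|\le j$.

At most $2(m+1)pN/j$ rows and columns are erased, each of Euclidean norm at most $h$. The squared rounding errors sum to at most $\|A_w\|_1/j$. Therefore $|A_w-A^{(j)}|\le Chj^{-1/2}$.

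Let $B=A^{(h^5)}(A^{(h^{13})})^T-I$. Then
$$|A_wA_w^T-I-B|\le h\,|A_w-A^{(h^5)}|+h^5|A_w-A^{(h^{13})}|\le Ch^{-1/2}.$$
Every block $B[s,s']$ has entries in $D^{-1}\mathbb Z$ and norm at most $D$. Applying (3.2) to each block with $i=i'=w$ gives $|B|\le4q|\Gamma_wB\Gamma_w^T|$. With (6.7), we conclude that

$$|A_wA_w^T-I|\le Ch^{-1/2}. \tag{6.8}$$

*Step 2: each $A_w$ is nearly a signed permutation matrix.* By (6.8), the mean of $(\|u\|-1)^2$ over the rows $u$ of $A_w$ is at most $C/h$. So $\|A_w\|_1\ge(1-Ch^{-1/2})pN$ for every $w$. By (6.5), also $\|A_w\|_1\le(1+Ch^{-1/2})pN$.

Let $u'$ be a signed coordinate vector nearest to $u$. Since $2\|u\|\le\|u\|_\infty+\|u\|_1$,
$$\|u-u'\|^2=\|u\|^2-2\|u\|_\infty+1\le(\|u\|-1)^2+2(\|u\|_1-\|u\|).$$
Thus the matrix $Q'_w$ with rows $u'$ satisfies $|A_w-Q'_w|\le Ch^{-1/4}$.

By (6.8) and polar decomposition, $Q'_w$ is within $Ch^{-1/4}$ of an orthogonal matrix in the norm $|\cdot|$. It therefore has at most $Ch^{-1/2}pN$ zero columns. Move the surplus entries of the other columns into these. This gives a signed permutation matrix $Q_w$ with $|A_w-Q_w|\le Ch^{-1/4}$.

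Replacing $X$ by $XQ_\iota^T$ preserves all hypotheses, so we may assume $Q_\iota=I$.

*Step 3: the permutations move whole blocks.* We have $|\mathcal L(Q)-Y|\le Ch^{-1/4}$ and $\|\mathcal L(Q)\|\le C$. By (6.6), $|\mathcal L(Q)\mathcal L(Q)^T-I|\le Ch^{-1/4}$. Its block with labels $w$ and $\iota$ gives

$$|\Gamma_wQ_w\Gamma_\iota^T|\le Ch^{-1/4}\qquad(w\ne\iota). \tag{6.9}$$

Fix $w\ne\iota$. For a block $B=Q_w[s,s']$, put $t=\operatorname{tr}B/p$. Set $\theta=\operatorname{sign}t$ if $\tau_s(w)=\tau_{s'}(\iota)$ and $|t|>1/2$, and set $\theta=0$ otherwise. We claim that
$$\|B-\theta I\|_F^2\le2\|B^\circ\|_F^2,$$
where $B^\circ$ is taken with $c=\tau_s(w)$, $c'=\tau_{s'}(\iota)$, $i=w$ and $i'=\iota$.

This is clear if $c\ne c'$. Otherwise put $g=\|B\|_F^2/p$. The entries of $B$ lie in $\{0,\pm1\}$, so $g\ge|t|$. Also $\|B^\circ\|_F^2=p(g-t^2)$. If $|t|\le1/2$, then $g\le2(g-t^2)$. If $|t|>1/2$, then
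$$\|B-\theta I\|_F^2/p=(g-t^2)+(1-|t|)^2,\qquad (1-|t|)^2\le|t|(1-|t|)\le g-t^2.$$
This proves the claim.

Let $\Theta_w$ have these numbers $\theta$ as its entries, and put $\Theta_\iota=I$. The family is compatible. By (3.2), (6.9) and Step 2,

$$|Q_w-\Theta_w\otimes I_p|+|A_w-\Theta_w\otimes I_p|\le Ch^{-1/4}. \tag{6.10}$$

A block row or block column of $Q_w$ has only $p$ nonzero entries. Hence $\Theta_w$ has at most one nonzero entry in each row and column. It defines a partial injection $\pi_w$, with $\pi_w(s)=s'$ when $(\Theta_w)_{ss'}\ne0$.

*Step 4: the injections come from an action.* By (6.4), (6.5) and (6.10), the matrix $(U(\Theta)\otimes I_k)\mathbf O_\iota$ is within $Ch^{-1/4}$ of $Y$, and its operator norm is at most $C$. Equations (6.6) and (6.2) now give
$$\|\Theta_w-\Theta_{wa}\Theta_a^T\|_F^2\le Ch^{-1/2}N\qquad((w,a)\in\mathcal E).$$

Distinct integer rows are at distance at least one. Therefore all but $Ch^{-1/2}N$ points $s$ have the following three properties.

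- (i) Every $\pi_w(s)$ is defined. This follows from (6.10).
- (ii) $\pi_{wa}(s)=\pi_a(\pi_w(s))$ for all $(w,a)\in\mathcal E$. This follows from the last display.
- (iii) $\pi_w(s)=s$ whenever $\tau_s(w)=\tau_s(\iota)$. This follows from (6.10) and the third term of (6.3).

Extend each $\pi_a$, $a\in S$, to a permutation. These permutations define an action. Let $s$ satisfy (i)–(iii). Following the edges of $W$ from $\iota$ and using (ii), we get $\pi_w(s)=s\cdot w$ for all $w\in W$.

If $s\cdot w=s$, compatibility gives $\tau_s(w)=\tau_s(\iota)$. The converse is (iii). Since $\tau_s$ is a type, $s$ passes. ∎

**Proposition 6.1.** *From $\mathfrak M$ one can compute integers $n_0,r_0$, positive rationals $\mu,\alpha,\beta$ with $\beta>\alpha+\mu\sqrt{n_0}$, and a finite list of rational positive semidefinite matrices $H_0$ of order $n_0$, with the following properties.*

- *(a) If $\mathfrak M$ halts, then for some listed $H_0$ and some $N$ there is an $X\in\mathrm{St}(n_0N,r_0N)$ with $F_{I_N\otimes H_0,\mu}(X)\le\alpha N$.*
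- *(b) Otherwise, $F_{I_N\otimes H_0,\mu}(X)\ge\beta N$ for every listed $H_0$, every $N$, and every $X\in\mathbb R^{n_0N\times r_0N}$ with $\|X\|\le1$ and $\|X\|_F^2\ge(r_0-2)N$.*

*Proof.* Take the test and $\gamma$ from Theorem 3.1. Choose $h$ with $\sqrt h>m+2$ and $Ch^{-1/2}<\gamma$, where $C$ is the constant of Lemma 6.2. For an integer $J$, list all direct sums of $J$ matrices $H_\tau$, and set
$$n_0=Jp(1+mL),\quad r_0=Jp,\quad \alpha=\Big(m+\frac{m+2}h\Big)r_0,\quad \beta=(m+h^{-1/2})r_0.$$
Choose $J$ so large that $\beta-\alpha>\mu\sqrt{n_0}$, $r_0/h\ge2$, and $r_0/h\ge m^m\operatorname{tr}H_\tau$ for every type $\tau$. Part (b) follows from Lemma 6.2 applied to $JN$ blocks.

For (a), apply Lemma 6.1 to a passing action on $N$ points, and take the direct sum of $J$ copies of the result. Suppose $\tau$ occurs $N_\tau$ times among the original $N$ points. Choose $H_0$ with at least $\lfloor JN_\tau/N\rfloor$ blocks of each type $\tau$.

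After reordering, $I_N\otimes H_0$ differs from the constructed matrix in at most $m^mN$ blocks. Changing a block to $H_\tau$ raises the objective by at most $\operatorname{tr}H_\tau$. The total increase is at most $r_0N/h$, which proves (a). ∎

### 6.3 Realization by a periodic potential

*Proof of Theorem 6.1.* By Proposition 6.1, approximating the block diagonal value for every listed $H_0$ would decide whether $\mathfrak M$ halts. Subtracting a multiple of $I$ makes $H_0$ negative semidefinite and shifts the value by a known amount. This proves the second statement.

For the first statement, we convert each listed $H_0$ into a potential.

*Step 1: negative off-diagonal entries.* Put $n'=4n_0$ and $T_0=I_{n_0}\otimes\frac12(1,1,-1,-1)^T$. Let $o\in\mathbb R^{n'}$ be the positive constant unit vector. It is orthogonal to the range of $T_0$. Set
$$G=T_0H_0T_0^T+\beta(I-T_0T_0^T-oo^T)-\Lambda oo^T,$$
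where $\Lambda$ is a positive integer so large that all off-diagonal entries of $G$ are negative. Fix a rational $\theta>0$ with

$$(1+\theta)(\alpha+\mu\sqrt{n_0})+2\theta(r_0+1)<\beta. \tag{6.11}$$

*Step 2: the potential.* Choose an integer $\lambda\ge2n'$ such that $2\lambda+1=\sigma^2$ for a positive integer $\sigma$. The period cell is $\{0,\dots,\lambda+1\}^3$. For $1\le i\le n'$, define the *well*
$$C_i=\{(x,2i,1):1\le x\le\lambda\}\cup\{(2i,2i,2)\}\cup\{(2i,y,3):1\le y\le\lambda\}.$$
Each well is connected and has $\sigma^2$ sites. Distinct wells are not adjacent.

For $i<j$, the *link* $g_{ij}=(2j,2i,2)$ has one neighbor $u_{ij}\in C_i$ and one neighbor $v_{ij}\in C_j$. It has no other neighbor among the wells and links. All remaining sites, including the boundary of the cell, are *barrier* sites.

Put $t_{ij}=-\sigma^2G_{ij}>0$ for $i\ne j$, and $d_i=G_{ii}+\sigma^{-2}\sum_{j\ne i}t_{ij}$. For a small rational $\eta>0$, define
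$$
V(u)=\begin{cases}\deg_{C_i}(u)-6+\eta d_i,&u\in C_i,\\ (\eta t_{ij})^{-1}-6,&u=g_{ij},\\ \eta^{-2},&u\text{ a barrier site.}\end{cases}
$$

Let $K_\eta$ be the matrix of the form $\sum(f(u)-f(v))^2+\sum V(u)f(u)^2$, summed over the edges and sites of one cell. Then $H_M\succeq I_{M^3}\otimes K_\eta$. The two forms agree on vectors that vanish at all barrier sites.

*Step 3: the cell simulates $G$.* Let $E$ be the isometry that sends the $i$-th coordinate vector of $\mathbb R^{n'}$ to $\sigma^{-1}\mathbf 1_{C_i}$. Put
$$Q(f)=\sum_id_i\sum_{u\in C_i}f(u)^2-\sum_{i<j}t_{ij}\big(f(u_{ij})+f(v_{ij})\big)^2,$$
so that $Q(Ex)=x^TGx$. If $f$ vanishes on the barrier, completing squares gives

$$
\frac{f^TK_\eta f}\eta=Q(f)+\frac1\eta\sum_{\text{edges in wells}}(f(u)-f(v))^2+\sum_{i<j}t_{ij}\Big(\frac{f(g_{ij})}{\eta t_{ij}}-f(u_{ij})-f(v_{ij})\Big)^2. \tag{6.12}
$$

For a general unit vector $f$ with barrier part $f_b$, the additional terms are at least
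$$\eta^{-3}\|f_b\|^2-12\eta^{-1}\|f_b\|\ge\tfrac12\eta^{-3}\|f_b\|^2-72\eta.$$

Suppose $\eta\to0$ and unit vectors $f_\eta$ converge to $f$, with $f_\eta^TK_\eta f_\eta/\eta$ bounded above. Then $f$ is constant on each well and zero elsewhere. So $f=Ex$ for some $x$, and the lower limit of $f_\eta^TK_\eta f_\eta/\eta$ is at least $x^TGx$. By compactness of the unit sphere, for all small $\eta$,

$$K_\eta/\eta\succeq EGE^T+\beta(I-EE^T)-\theta I. \tag{6.13}$$

Next let $E'_\eta x$ agree with $Ex$, except that its value at $g_{ij}$ is $\eta t_{ij}(x_i+x_j)/\sigma$. By (6.12), $E_\eta'^TK_\eta E'_\eta=\eta G$. The isometry $E_\eta=E'_\eta(E_\eta'^TE'_\eta)^{-1/2}$ vanishes on the barrier and tends to $E$. Thus, for all small $\eta$,

$$E_\eta^TK_\eta E_\eta/\eta\preceq G+\theta I,\qquad \|E_\eta x\|_1\le(1+\theta)\sigma\|x\|_1\ \text{ for all }x. \tag{6.14}$$

Conditions (6.13) and (6.14) are decidable for rational $\eta$, so a suitable $\eta$ can be found by search. Set
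$$e=e\big(V,\ r_0+1,\ \eta\mu/(2\sigma)\big).$$

*Step 4: the halting case.* Take $H_0$ and $X$ from Proposition 6.1(a). By taking direct sums, we may assume $N=M^3$. The matrix
$$(I_N\otimes E_\eta)\big[(I_N\otimes T_0)X,\ I_N\otimes o\big]$$
has $(r_0+1)N$ orthonormal columns. We have $\|T_0x\|_1=2\|x\|_1$ and $\|o\|_1=2\sqrt{n_0}$. Hence (3.1) and (6.14) give

$$e/\eta\le(1+\theta)(\alpha+\mu\sqrt{n_0})-\Lambda+\theta(r_0+1). \tag{6.15}$$

*Step 5: the nonhalting case.* Let $N=M^3$, and let $X$ be any feasible matrix with $(r_0+1)N$ columns. Put $X_0=(I_N\otimes ET_0)^TX$. Then $\|X_0\|\le1$ and $\|X_0\|_1\le\|X\|_1/(2\sigma)$.

Let $\xi$ be the squared Frobenius norm of the component of $X$ orthogonal to the ranges of $I_N\otimes ET_0$ and $I_N\otimes Eo$. The second range has dimension $N$, so it carries squared norm at most $N$. Consequently $\|X_0\|_F^2\ge r_0N-\xi$, and (6.13) gives
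$$F(X)/\eta\ge F_{I_N\otimes H_0,\mu}(X_0)+\beta\xi-\Lambda N-\theta(r_0+1)N.$$

The first two terms on the right are nonnegative, and their sum is at least $\beta N$. This is clear if $\xi\ge N$. If $\xi<N$, delete any $N$ columns of $X_0$. This does not increase its objective and leaves squared norm at least $(r_0-2)N$, so Proposition 6.1(b) applies. Therefore

$$e/\eta\ge\beta-\Lambda-\theta(r_0+1). \tag{6.16}$$

By (6.11), the bounds (6.15) and (6.16) are separated by a computable positive gap. If $\mathfrak M$ halts, (6.15) holds for some listed $H_0$. Otherwise (6.16) holds for all of them. An algorithm approximating $e$ would thus solve the halting problem. ∎

### 6.4 Consequences

**Corollary 6.1.** *For compressed modes with periodic rational potentials on $\mathbb Z^3$, the following statements hold.*

1. *No algorithm produces, for every instance, a sequence of lower bounds converging to $e$.*
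2. *There is no computable $D=D(V,r_0,\mu,\epsilon)$ such that, for every $M$, some feasible $X$ with $F(X)\le E_M(r_0M^3)+\epsilon M^3$ has all its columns supported on sets of diameter at most $D$.*
3. *For $d=3$ and $R=1$, no computable function of $(b,\mu,\epsilon)$ gives parameters $(\ell,K)$ that guarantee (5.1).*

*Proof.* Each $E_M(r)$ can be computed to any accuracy. By (3.1), we can therefore compute upper bounds converging to $e$. Part 1 follows from Theorem 6.1.

For part 2, suppose $D$ is computable. Shift $V$ so that $H=-\Delta+V\succeq0$. We may assume $r_0<P^3$, since otherwise $X=I$ is optimal. Choose $M$ with $t:=6DP^3/M<1$. Let $\omega$ be the minimum of $M^{-3}\sum_rp_rE_M(r)$ over probability vectors $(p_r)$ with $\sum_rp_rr\ge(r_0-t)M^3$, where $E_M(0)=0$.

Cut a localized solution on a much larger cube into cubes of $M^3$ cells. The columns that cross a cut are supported within distance $D$ of the cuts. They are linearly independent, so there are at most $t$ of them per cell on average. Deleting them shows that $\omega\le e+\epsilon$.

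Conversely, assemble cubes in the proportions $(1-t)p_r$, and add a proportion $t$ of cubes with $X=I$. This gives at least $(1-t)(r_0-t)+tP^3\ge r_0+t^2$ modes per cell. Deleting the surplus shows that $e\le\omega+tP^3(\|H\|+\mu)$. Since $\omega$ is computable, so is $e$, a contradiction.

For part 3, run Algorithm 1 on $H_M$ with $r=r_0M^3$. For each shift, the tile counts divided by $M^3$ converge to computable rationals. With a fixed constraint matrix and objective, a feasible integer program differs from its linear relaxation by a bounded amount, and the relaxed value is continuous in the feasible right-hand sides [19]. Hence $v/M^3$ converges to the minimum of finitely many computable linear programs. By (5.1), this limit lies in $[e,e+\epsilon r_0]$, which contradicts Theorem 6.1. ∎

## 7 Conclusions

For finite-range lattice operators, problem (1.1) can be solved to any fixed accuracy per mode in linear time. The MIALM can refine such a solution to a KKT point without a global subproblem solver. However, the batch size needed for a given accuracy has no computable bound, and the optimal value per cell cannot be approximated for periodic Schrödinger operators in three dimensions.

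These results concern what is possible in principle, and we do not claim that Algorithm 1 is practical. The potentials in Theorem 6.1 have large periods and large values. Computability of the optimal value remains open for $-\Delta+V$ in dimensions one and two, and for free electrons.
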